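# The Exact Cost of Data-Independent Subspace Hashing at Small Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality sensitive hashing searches a database of $n$ subspaces in sublinear time when the search radius $R$ is fixed. We determine its cost when $R=n^{-\alpha}$, for subspaces of fixed dimensions $d_1\le d_2$ in ambient dimension at least $\log^2 n$. We consider all schemes whose buckets are chosen independently of the data, and count stored copies, opened buckets and false collisions. For every fixed approximation factor we find the exact trade-off between the three exponents, provided false collisions are polynomially rare. It is the trade-off for points with one change: each $d_2$-dimensional subspace occupies $R^{-d_1(d_2-d_1)}$ times as many buckets. No polynomial increase in the cost of the smaller subspaces reduces this factor. In this model, a two-threshold version of the random-line hash of Wang, Atev, Wright and Lerman is optimal for point-subspace queries. When the queries are subspaces and the data are points, data-independent hashing can require superpolynomial space on a problem that data-dependent methods solve in near-linear space.

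## 1. Introduction

If a query lies very close to one of $n$ stored subspaces, how cheaply can hashing find that subspace? The question is natural in recognition, where each object is modeled by a low-dimensional subspace and a good model leaves a small residual. In Euclidean point search the size of the residual is irrelevant, since the data can be rescaled. A subspace, however, becomes very long compared with a small search radius.

Basri et al. [4] approached subspace search by lifting subspaces to points. Wang et al. [15] instead hashed a subspace by thresholding its angle with a random line. They proved that this family is locality sensitive for point-subspace queries at every radius $R$. The resulting query time is sublinear in $n$, with constants and an exponent that depend on $R$. They asked for better families, and for families that handle affine subspaces.

For points, such questions have been studied closely. With approximation factor $c$, the best exponent of a data-independent family is $1/c^2$ [13], and adapting the hash to the data improves it to $1/(2c^2-1)$ [3]. Space-time trade-offs, and lower bounds for them, appear in [2, 6]. For flats, the structures of Andoni et al. [1], Mahabadi [9] and Mulzer et al. [10] work at all radii, but they depend heavily on the data. There are also obstructions on unbounded domains. Inner products admit no asymmetric hash [12], and integer point-line incidence has no constant-cost communication protocol [7]. None of these results determines the cost of hashing subspaces at a given radius.

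**Contributions.** One way to hash a $d_2$-dimensional subspace against $d_1$-dimensional queries is to discretize it. It is replaced by a net of about $R^{-\kappa}$ of its $d_1$-dimensional subspaces, where $\kappa=d_1(d_2-d_1)$, and these are hashed as points. One might expect to avoid the factor $R^{-\kappa}$, or at least to move it from the storage to the query, as multi-probe hashing does with the number of tables.

We prove that data-independent schemes can do neither, for fixed $d_1,d_2$, polynomially small $R$ and ambient dimension at least $\log^2 n$. For example, with $R=n^{-\alpha}$, point queries among $d$-dimensional subspaces can be answered with query cost $n^{\rho+o(1)}$, $\rho<1$, and space $n^{1+\sigma+o(1)}$ if and only if
$$\sigma\ge\alpha(d-1)\quad\text{and}\quad (c^2+1)\sqrt\rho+(c^2-1)\sqrt{\sigma-\alpha(d-1)}\ \ge\ 2c .$$
The construction combines the hash of [15] with the two thresholds of [2, 6], where the curve for points was obtained as an upper bound. Our main contribution is the lower bound for $d_1<d_2$. It rests on a localization lemma: in a bucket with few false collisions, a subspace almost determines *where* along it the true collisions occur. Many buckets are therefore needed to cover it.

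**Organization of this paper.** We define the model in §2, state the results in §3 and give the algorithm in §4. After the conclusion in §5, the appendix (§6) proves the theorems.

## 2. Problem Formulation and Preliminaries

Logarithms are natural, $\lambda=\log n$, and asymptotic notation refers to $n\to\infty$, possibly along a subsequence. We fix $1\le d_1\le d_2$ and put
$$k=d_2-d_1,\qquad \kappa=d_1k .$$

**The Grassmannian.** We write $\mathrm G(D,d)$ for the set of $d$-dimensional linear subspaces of $\mathbb R^D$. If $S\in\mathrm G(D,d_1)$ and $L\in \mathrm G(D,d_2)$ have principal angles $\theta_1,\dots,\theta_{d_1}$, then, as in [15],
$$\operatorname{dist}_{\mathrm G}(S,L)=\Big(\sum_i\theta_i^2\Big)^{1/2}.$$
This is a metric when $d_1=d_2$. In general it equals the least distance from $S$ to a $d_1$-dimensional subspace of $L$. These subspaces form a compact manifold of dimension $\kappa$. A point query is identified with the line it spans.

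**Approximate Subspace Search.** A pair is *near* if its distance is at most $R$, and *far* if its distance is at least $cR$. When the database has an element near the query, we must return, with constant probability, an element that is not far.

**Data-Independent Hashing.** We use a version of the list-of-points and filter models of [2, 6].

**Definition 2.1.** A *scheme with parameters $(q,u,\varepsilon)$* is a random, jointly measurable, countable family of *buckets* $(A_i,B_i)$, with $A_i\subset\mathrm G(D,d_1)$ and $B_i\subset \mathrm G(D,d_2)$, that has the following properties. Here $(S,L)$ *shares* bucket $i$ if $S\in A_i$ and $L\in B_i$.

- Every near pair shares a bucket with probability at least $1/2$.
- In expectation, every $S$ lies in at most $q$ sets $A_i$, and every $L$ lies in at most $u$ sets $B_i$.
- In expectation, every far pair shares at most $\varepsilon$ buckets.

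Database elements are stored in all their buckets, and a query scans its own buckets. If the database consists of the larger subspaces, the *space* is $nu$ and the *query cost* is $q+n\varepsilon$. If it consists of the smaller ones, the space is $nq$ and the query cost is $u+n\varepsilon$.

The model includes symmetric and asymmetric hashing, filters and non-adaptive multi-probing. It does not charge for describing the buckets or for finding those that contain a given subspace. This strengthens our lower bounds. Our upper bounds are likewise statements about this model.

## 3. Optimal Hashing of Linear Subspaces

For $S\in\mathrm G(D,d_1)$, let $\widehat S\in\bigwedge^{d_1}\mathbb R^D$ be the wedge product of an orthonormal basis, defined up to sign. For $L\in\mathrm G(D,d_2)$, let $\mathcal N(L)$ be a maximal $(R/\lambda)$-separated set of $d_1$-dimensional subspaces of $L$, chosen measurably.

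**Definition 3.1.** Given $x,y\ge0$, not both zero, put
$$a=\sqrt{2x}+\sqrt{2y},\quad a'=\tfrac12\big(\sqrt{2y}-\sqrt{2x}\big),\quad \tau_1=\frac{a\sqrt\lambda}R,\quad \tau_2=\tau_1-a'R\sqrt\lambda .$$
A standard Gaussian vector $g\in\bigwedge^{d_1}\mathbb R^D$ defines the bucket
$$A_g=\{S:|\langle g,\widehat S\rangle|\ge\tau_1\},\qquad B_g=\Big\{L:\max_{S'\in\mathcal N(L)}|\langle g,\widehat{S'}\rangle|\ge\tau_2\Big\}.$$
When $d_1=1$ we dispense with the net and take $B_g=\{L:\|\Pi_Lg\|\ge\tau_2\}$, where $\Pi_L$ is the orthogonal projection onto $L$.

For $d_1=1$, membership means that the angle with the uniformly random line $\operatorname{span}(g)$ has cosine at least $\tau_i/\|g\|$. This is the test of [15], with separate random thresholds for queries and data.

**Main Properties.** For $x,y\ge0$ define
$$\Gamma_c(x,y)=\frac{\big((c^2+1)\sqrt x+(c^2-1)\sqrt y\big)^2}{4c^2}-x .$$
This function is homogeneous of degree one and nondecreasing in $x$ and $y$.

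**Theorem 3.2.** *Fix $d_1\le d_2$, $c>1$, $\alpha,\beta>0$, $x\ge0$ and $y\in\mathbb R$. Let $R=n^{-\alpha}$ and $D=D(n)\ge\log^2n$. Schemes with*
$$q\le n^{x+o(1)},\qquad u\le R^{-\kappa}n^{y+o(1)},\qquad \varepsilon\le n^{-\beta+o(1)}$$
*exist if and only if $y\ge0$ and $\beta\le\Gamma_c(x,y)$. In that case independent buckets from Definition 3.1 give such a scheme.*

The factor $R^{-\kappa}$ survives a growing approximation factor and a mildly superpolynomial $q$.

**Theorem 3.3.** *Fix $d_1\le d_2$ and $\alpha,\beta>0$. Let $R=n^{-\alpha}$, $D\ge\log^2 n$ and $c=c(n)>1$. If a scheme has $\varepsilon\le n^{-\beta}$ and*
$$\log(nq)\cdot\log(c\log n)=o(\log^2n),\tag{1}$$
*then $u\ge R^{-\kappa}n^{-o(1)}$.*

**Algorithmic Implications.** In the next three corollaries, $c>1$ and $\alpha>0$ are fixed, $R=n^{-\alpha}$ and $D\ge\log^2n$. Taking $x=\rho$ and $\beta=1-\rho$ in Theorem 3.2 gives the first.

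**Corollary 3.4.** *Let the database consist of $d_2$-dimensional subspaces, and let $0\le\rho<1$. Query cost $n^{\rho+o(1)}$ and space $n^{1+\sigma+o(1)}$ are attainable by a scheme if and only if $\sigma\ge\alpha\kappa$ and*
$$(c^2+1)\sqrt\rho+(c^2-1)\sqrt{\sigma-\alpha\kappa}\ge2c .$$

If the query is the larger subspace, the factor falls on the query cost. Theorem 3.3 then gives the following.

**Corollary 3.5.** *Let the database consist of $d_1$-dimensional subspaces, and fix $\rho<\min(1,\alpha\kappa)$. Every scheme with query cost at most $n^\rho$ uses space $n^{\Omega(\log n/\log\log n)}$.*

For $d_1=1$ and $\alpha\kappa\ge1$, no scheme of polynomial space gains a power of $n$ over linear scan. In contrast, the data-dependent structure of [10], used with the near-linear-space point structure of [2], gains a power of $n$ in space $n^{1+o(1)}$ when $D$ is polylogarithmic. Thus data dependence, which only changes the exponent for points, has a superpolynomial effect for subspaces.

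Next suppose that a hash family makes near pairs collide with probability at least $p_1$ and far pairs with probability at most $p_2$, where $0<p_2<p_1$. Put $\rho=\log p_1/\log p_2$. The standard construction [8, 15] is a scheme with $q=u=O(n^\rho/p_1)$ and $\varepsilon\le q/n$, so Theorem 3.3 applies.

**Corollary 3.6.** *Every such family satisfies $n^\rho/p_1\ge n^{\min(1,\alpha\kappa)-o(1)}$.*

Hence no choice of family makes the point-subspace guarantee of [15] uniform in $R$ for $d\ge2$. For nine-dimensional illumination subspaces, the polynomial saving disappears at $R=n^{-1/8}$.

**Remark 3.7 (affine subspaces).** Theorem 3.3 and the necessity part of Theorem 3.2 also hold, with $\kappa=k$, for points of the unit ball and affine $k$-flats under Euclidean distance (see §6.5). Since $\alpha$ is arbitrary, rescaling shows that for $k\ge1$ no scheme on all of $\mathbb R^D$ has polynomial $q,u$ and $\varepsilon\le n^{-\beta}$. This is a quantitative obstruction to the affine extension sought in [15]. A qualitative one can also be deduced from [7].

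## 4. Algorithm: Two-Threshold Grassmannian Hashing

Let $p(\theta)$ be the probability that $\langle g,v\rangle\ge\tau_1$ and $\langle g,v'\rangle\ge\tau_2$, for unit vectors $v,v'$ at angle $\theta$. Define $\theta_*=(1+o(1))R$ by $\cos\theta_*=1-\frac12R^2(1+1/\lambda)^2$.

**Algorithm 1 (Preprocessing).**
1. Draw $\lceil 1/p(\theta_*)\rceil$ independent standard Gaussian vectors $g$.
2. Store each database element $L$ in every bucket with $L\in B_g$.

**Algorithm 2 (Query).**
1. Given $S$, scan the buckets with $S\in A_g$.
2. Return the first element at distance less than $cR$, if there is one.

If the database consists of the smaller subspaces, exchange $A_g$ and $B_g$.

## 5. Conclusion

For subspaces of fixed dimension at polynomially small radius, the best data-independent hashing has the same exponents as discretization followed by point hashing. Thresholding angles with random lines is optimal among such schemes for point queries, so better exponents require leaving the model, for instance by adapting to the data. Our argument does not cover approximation factors polynomial in $n$, or subspace dimensions that grow with $n$. We also do not know whether the factor $\log\log n$ in Corollary 3.5 can be removed.

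## 6. Appendix

We use two classical Gaussian inequalities. By Slepian's inequality [14], $p(\theta)$ is nonincreasing on $[0,\pi]$. By Nelson's hypercontractivity theorem [11], if $G,\Xi$ are jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\sqrt\xi$, $0<\xi\le1$, then for nonnegative $\phi,\psi$,
$$\mathbb E[\phi(G)\psi(\Xi)]\le\|\phi(G)\|_2\,\|\psi(\Xi)\|_{1+\xi}.\tag{2}$$

### 6.1. Sufficiency in Theorem 3.2

Let $\bar\Phi$ be the standard normal tail. Since $(\tau_1^2-\tau_2^2)/2=(aa'+o(1))\lambda$ and $aa'=y-x$,
$$\bar\Phi(\tau_2)/\bar\Phi(\tau_1)=n^{y-x+o(1)}.\tag{3}$$
We claim that for fixed $r\ge1$ and $\theta=(r+o(1))R$,
$$p(\theta)/\bar\Phi(\tau_1)=n^{-\mu(r)^2/2+o(1)},\qquad \mu(r)=ar/2-a'/r.\tag{4}$$

Condition on $\langle g,v\rangle\ge\tau_1$ and write $\langle g,v\rangle=\tau_1+E/\tau_1$. Then $E\ge0$ and $\Pr[E\ge s]\le e^{-s}$. The event $\langle g,v'\rangle\ge\tau_2$ becomes
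$$G+(1+o(1))\frac{E}{ar\sqrt\lambda}\ \ge\ (\mu(r)+o(1))\sqrt\lambda ,$$
where $G$ is an independent standard normal variable. As $|a'|\le a/2$, we have $0\le\mu(r)\le ar$.

Dropping $E$ gives the lower bound in (4). The upper bound is trivial if $\mu(r)=0$. Otherwise use the Chernoff bound with parameter $s\sqrt\lambda$, where $0<s<\mu(r)$. The moment involving $E$ is bounded because $s<ar$, so the probability is at most $n^{s^2/2-s\mu(r)+o(1)}$. Letting $s\uparrow\mu(r)$ proves (4). Direct substitution gives
$$\mu(1)^2/2=x,\qquad \mu(c)^2/2=x+\Gamma_c(x,y).$$

If $S,S'\in\mathrm G(D,d_1)$ are at distance $t$, then $|\langle\widehat S,\widehat{S'}\rangle|=\prod_i\cos\theta_i$ lies between $1-t^2/2$ and $e^{-t^2/2}$. For a near pair $(S,L)$, some member of $\mathcal N(L)$ is within $R(1+1/\lambda)$ of $S$. The pair therefore shares each bucket with probability at least $p(\theta_*)$, and some bucket with probability at least $1-1/e$.

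There are $n^{x+o(1)}/\bar\Phi(\tau_1)$ buckets, and $|\mathcal N(L)|=O((\lambda/R)^\kappa)$. With (3), this gives $q\le n^{x+o(1)}$ and $u\le R^{-\kappa}n^{y+o(1)}$.

Now let $(S,L)$ be far, and fix a large $r$. All members of $\mathcal N(L)$ are at distance at least $cR$ from $S$, and only $O(\lambda^\kappa)$ of them are within $rR$. A union bound over members and signs, using (4) and monotonicity of $p$, gives
$$\varepsilon\le n^{x-\mu(c)^2/2+o(1)}+n^{x+\alpha\kappa-\mu(r)^2/2+o(1)}\le n^{-\Gamma_c(x,y)+o(1)}$$
when $r$ is large enough.

For $d_1=1$, the set $\{L:\|\Pi_Lg\|\ge\tau_2\}$ lies between the net versions with thresholds $\tau_2$ and $\tau_2\cos(R/\lambda)=\tau_2-o(R\sqrt\lambda)$. This change affects neither (3) nor (4). ∎

### 6.2. Reduction to one bucket

We prove both lower bounds together. Condition (1) holds in both settings and implies $c=n^{o(1)}$. We may assume $u\le n^{O(1)}$ and, after enlarging $\varepsilon$, that $\varepsilon=n^{-\beta+o(1)}$.

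Fix $\eta\in(0,1/10)$ and set
$$C=\frac{c^2}{(1-\eta)^4}\le2c^2,\qquad m=\lfloor\lambda^2/2\rfloor,\qquad b=\lceil c\lambda^2\rceil .$$
Let $N=b^\Lambda$ be the largest power of $b$ not exceeding $1/(R\lambda^6)$. Then $N=n^{\alpha-o(1)}$ and $\Lambda=O(\lambda/\log\lambda)$.

**A chart.** Let $\mathcal T=\{0,\dots,N-1\}^{k\times d_1}$, a set of size $N^\kappa$. We consider $T\in\mathcal T$, $X,Y\in\mathbb R^{m\times d_1}$ and $V\in\mathbb R^{m\times k}$ in the boxes
$$\|X\|_\infty\le N\lambda^5,\qquad \|Y\|_\infty\le N(\lambda^5+\lambda^2),\qquad \|V\|_\infty\le\lambda ,$$
where $\|\cdot\|_\infty$ is the largest absolute entry. Put $\nu=(1-\eta)R/\sqrt{md_1}$ and $\omega=R\lambda^2$. In $\mathbb R^{d_2+m}\subset\mathbb R^D$ define the column spans
$$S(T,Y)=\operatorname{span}\begin{pmatrix}I\\ \omega T\\ \nu Y\end{pmatrix},\qquad L(X,V)=\operatorname{span}\begin{pmatrix}I&0\\0&I\\ \nu X&(\nu/\omega)V\end{pmatrix}.$$
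One should think of $V$ as the slope of $L$, and of $T$ as a position along it.

All non-identity blocks have norm $o(1)$. So the columns of the first matrix are almost orthonormal. So are the rows of $(-\nu X,\,-(\nu/\omega)V,\,I)$, which span the orthogonal complement of $L$ in $\mathbb R^{d_2+m}$. Multiplying these two matrices gives, uniformly,
$$\operatorname{dist}_{\mathrm G}\big(S(T,Y),L(X,V)\big)=(1+o(1))\,\nu\,\|Y-X-VT\|_F.\tag{5}$$
The pair is therefore near if $\|Y-X-VT\|_F\le(1+\eta)\sqrt{md_1}$, and far if $\|Y-X-VT\|_F^2\ge(1-\eta)Cmd_1$.

**Masses of a bucket.** Let $\gamma$ denote the standard Gaussian density, and measure, on $\mathbb R^{m\times k}$. Let $P_\Sigma$ be convolution on $\mathbb R^{m\times d_1}$ with a matrix whose rows are independent $N(0,\Sigma)$ vectors. Write $P_s=P_{sI}$ and $P=P_1$. Put
$$\mathcal C=\{\Sigma:\ I\preceq\Sigma\preceq b^5I,\ \operatorname{tr}\Sigma\ge Cd_1\}.$$
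For a bucket $(A,B)$, let
$$f_T(Y)=\mathbf 1_A(S(T,Y)),\qquad F(X,V)=\gamma(V)\mathbf 1_B(L(X,V)),$$
both extended by zero outside the boxes. Define $|f|=N^{-\kappa}\sum_T\int f_T$, $|F|=\int F$, and
$$K=N^{-\kappa}\sum_T\int F(X,V)\,Pf_T(X+VT)\,dX\,dV,$$
$$K^*=N^{-\kappa}\sum_T\int F(X,V)\sup_{\Sigma\in\mathcal C}P_\Sigma f_T(X+VT)\,dX\,dV.$$

**Lemma 6.1.** *After multiplying $q,u$ by constants and $\varepsilon$ by $n^{o(1)}$, some bucket satisfies*
$$K>0,\qquad |f|\le qK,\qquad |F|\le uK,\qquad K^*\le\varepsilon K.\tag{6}$$

*Proof.* Let $\Omega$ be the volume of the $X$-box. The $Y$-box has volume $(1+\lambda^{-3})^{md_1}\Omega\le2\Omega$. Sum each quantity over all buckets and take expectations. The totals of $|f|$ and $|F|$ are at most $2q\Omega$ and $u\Omega$.

Fix $T$ and a matrix $X$ in its box, and let $V$ and $Y-X-VT$ be standard Gaussian. With probability $1-o(1)$, both $V$ and $Y$ lie in their boxes and the pair is near. So the total of $K$ is at least $\Omega/3$.

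If $\operatorname{tr}\Sigma\ge Cd_1$, the chi-square tail bound shows that the noise of $P_\Sigma$ has squared norm below $(1-\eta)Cmd_1$ with probability at most $d_1e^{-\eta^2m/4}$. Hence the total of $K$ with $P_\Sigma$ in place of $P$ is at most
$$\Omega\big(\varepsilon+ud_1e^{-\eta^2m/4}\big)\le2\varepsilon\Omega .$$

Rounding entries and adding $I/(2m)$ gives a set of $(mb)^{O(1)}=n^{o(1)}$ matrices $\Sigma'$ such that each $\Sigma\in\mathcal C$ satisfies $\Sigma\preceq\Sigma'\preceq(1+1/m)\Sigma$ for one of them. Comparing densities gives $P_\Sigma f_T\le e^{d_1/2}P_{\Sigma'}f_T$. So the total of $K^*$ is at most $\varepsilon'\Omega$, with $\varepsilon'=n^{o(1)}\varepsilon$.

The total of $|f|/(2q)+|F|/u+K^*/\varepsilon'$ is thus at most $3\Omega$. For some bucket with $K>0$, this expression is at most $10K$. ∎

**The law of a collision.** Fix this bucket. Let $(T,X,V)$ be random with density
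$$F(X,V)\,Pf_T(X+VT)/(KN^\kappa).$$
Abbreviate $L=(X,V)$ and $Z=X+VT$, and put $g_T(z)=\int F(z-VT,V)\,dV\le1$. Then $(T,Z)$ has density $g_T\,Pf_T/(KN^\kappa)$. By (6),
$$\mathbb E\,[1/Pf_T(Z)]\le u,\qquad \mathbb E\,[1/g_T(Z)]\le q.\tag{7}$$

Let $\bar f(L)=N^{-\kappa}\sum_TPf_T(X+VT)$. The density of $L$ is $F\bar f/K$, so $\mathbb E[1/\bar f(L)]\le u$. The conditional law of $T$ is $\pi(T|L)=Pf_T(Z)/(N^\kappa\bar f(L))$. Jensen's inequality gives
$$\log u\ \ge\ \mathbb E\log\frac1{\bar f(L)}\ =\ \kappa\log N-H(T|L)+U,\tag{8}$$
where $H$ is Shannon entropy and $U=\mathbb E\log(1/Pf_T(Z))\ge0$. It remains to bound $U$ from below and $H(T|L)$ from above.

### 6.3. The cost of separating near from far

**Lemma 6.2.** $\log(1/\varepsilon)\le\Gamma_{\sqrt C}(\log q,U)$.

The proof uses the standard calculus of Schrödinger bridges (see [5]). The lemma plays the role that log-convexity of noise stability plays in [13].

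*Proof.* Discard those $T$ for which $f_T$ or $g_T$ vanishes almost everywhere. Fix $0<\delta<1/2$ and define $C'>1$ by $2\delta+C'(1-2\delta)=C$. For $s\in[\delta,1-\delta]$ put
$$f^s=P_{1-s}f_T,\qquad g^s=P_sg_T,\qquad h^s=P_{\delta+C'(s-\delta)}g_T .$$
Let $\mathbf f,\mathbf g,\mathbf h$ be the gradients of their logarithms. Let $\langle\cdot\rangle_s$ denote expectation under the probability density $f^sg^s/(KN^\kappa)$ on $\mathcal T\times\mathbb R^{m\times d_1}$.

The three functions are Gaussian convolutions of bounded, compactly supported functions. They have Gaussian tails, and their logarithms have derivatives of polynomial growth. We may therefore differentiate and integrate by parts. For $\phi$ any of these logarithms, this gives
$$\tfrac{d}{ds}\langle\phi\rangle_s=\big\langle\partial_s\phi+\tfrac12(\mathbf f-\mathbf g)\cdot\nabla\phi\big\rangle_s,\qquad \langle\operatorname{div}\nabla\phi\rangle_s=-\langle(\mathbf f+\mathbf g)\cdot\nabla\phi\rangle_s .$$
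Put $\mathbf v=(C'-1)\mathbf f+(C'+1)\mathbf g$. The heat equations now yield
$$\tfrac d{ds}\langle\log f^s\rangle_s=\tfrac12\langle|\mathbf f|^2\rangle_s,\qquad \tfrac d{ds}\langle\log g^s\rangle_s=-\tfrac12\langle|\mathbf g|^2\rangle_s,$$
$$\tfrac d{ds}\langle\log h^s\rangle_s=\tfrac12\langle C'|\mathbf h|^2-\mathbf v\cdot\mathbf h\rangle_s\ \ge\ -\frac{\langle|\mathbf v|^2\rangle_s}{8C'} .$$

Let $I_f=\frac12\int_\delta^{1-\delta}\langle|\mathbf f|^2\rangle_s\,ds$, and define $I_g$ likewise. Since $f^s\le1$, we have $I_f\le-\langle\log f^\delta\rangle_\delta$. Convexity gives $P_\delta(f^\delta\log f^\delta)\ge Pf_T\log Pf_T$, and hence $I_f\le U$. Since $g^s\le1$, Jensen's inequality gives
$$I_g\le\log\langle1/g^{1-\delta}\rangle_{1-\delta}\le\log(|f|/K)\le\log q .$$

The quantity $\langle\log(h^s/g^s)\rangle_s$ vanishes at $s=\delta$. At $s=1-\delta$ it is at most
$$\log\langle h^s/g^s\rangle_s=\log\Big(\frac1{KN^\kappa}\sum_T\int g_T\,P_Cf_T\Big)\le\log\varepsilon,$$
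because $CI\in\mathcal C$. Integrating its derivative and applying the triangle inequality in $L^2$ to $\mathbf v$, we obtain
$$\log\varepsilon\ \ge\ I_g-\frac{\big((C'-1)\sqrt{I_f}+(C'+1)\sqrt{I_g}\big)^2}{4C'}=-\Gamma_{\sqrt{C'}}(I_g,I_f).$$
Use monotonicity of $\Gamma$ and let $\delta\to0$. ∎

### 6.4. Localization of collisions

**Lemma 6.3.** $H(T|L)=o(\lambda)$.

The idea is as follows. Suppose $L$ has collisions at two positions a distance $t$ apart. Tilting $L$ by about $1/t$ around the first position turns the second collision into a false one. So the slope of $L$ must lie in a set that is sparse at scale $1/t$. Sparsity at well-separated scales multiplies, while (7) limits how sparse the set of slopes can be. Hence only a few scales occur.

Let $Q_s$ be convolution with $N(0,sI)$ on the space of slopes $\mathbb R^{m\times k}$. We first state the sparsity estimate.

**Lemma 6.4.** *Let $k\ge1$, let $h>0$ be a measurable function on $\mathbb R^{m\times k}$, let $r,\zeta>0$, and put $\mathcal P=\{Q_rh<\zeta h\}$. Every Gaussian measure with covariance $vI$, $v\ge mkr$, gives $\mathcal P$ mass at most $2\zeta$.*

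*Proof.* We use the Schur test. For $\psi\in L^2$ vanishing outside $\mathcal P$, the inequality
$$2\psi(V)\psi(W)\le\psi(V)^2\frac{h(W)}{h(V)}+\psi(W)^2\frac{h(V)}{h(W)}$$
gives $\|Q_{r/2}\psi\|_2^2=\int\psi\,Q_r\psi\le\int\psi^2\,Q_rh/h\le\zeta\|\psi\|_2^2$.

Let $\phi$ be the Gaussian density, and put $\psi=\sqrt\phi\,\mathbf 1_{\mathcal P}$ and $p=\|\psi\|_2^2$. The function $\sqrt\phi$ is a multiple of a Gaussian density of variance $2v$. Thus $\sqrt\phi=Q_{r/2}\chi$, where $\chi$ is the same multiple of a Gaussian density of variance $2v-r/2$. We have $\|\chi\|_2^2=(1-r/(4v))^{-mk/2}\le2$. Therefore
$$p=\int\chi\,Q_{r/2}\psi\le\sqrt{2\zeta p}.\qquad∎$$

*Proof of Lemma 6.3.* There is nothing to prove if $k=0$, so assume $k\ge1$.

**Step 1: scales.** For $0\le j\le\Lambda$, let $\square_j(T)$ be the $b$-adic cube of side $b^j$ in $\mathcal T$ that contains $T$. Fix a level $j\ge1$. Given $(L,T)$, draw a *pivot* $T'\in\square_j(T)$ with probabilities
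$$w_j(t|L)=\pi(t|L)/\pi(\square_j(t)|L),$$
taken to be zero where undefined. Given $L$ and $\square_j(T)$, the positions $T,T'$ are independent and identically distributed. In particular, $(L,T')$ has the law of $(L,T)$.

Let $\mathcal E_j$ be the event $\|T-T'\|_\infty>b^{j-1}$. Outside this event, $T'$ leaves at most $3^\kappa$ possibilities for $\square_{j-1}(T)$. There are at most $b^\kappa$ possibilities in any case. By conditional independence,
$$H\big(\square_{j-1}(T)\,\big|\,L,\square_j(T)\big)=H\big(\square_{j-1}(T)\,\big|\,L,\square_j(T),T'\big)\le\log(2\cdot3^\kappa)+\kappa\Pr[\mathcal E_j]\log b .$$
The chain rule gives
$$H(T|L)\le O(\Lambda)+\kappa\log b\sum_{j=1}^\Lambda\Pr[\mathcal E_j].\tag{9}$$

**Step 2: tilting around the pivot.** Fix a constant $\xi\in(0,1/2)$ so small that $\varepsilon^{1/4}(\lambda u)^\xi\le1/\lambda$ for large $n$. Set
$$s_j=\frac{\xi}{\kappa b^{2j}},\qquad r_j=\frac{Cd_1}{b^{2j-2}} .$$
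For $t\in\mathcal T$ and $z\in\mathbb R^{m\times d_1}$, define a function of the slope and a set of slopes:
$$F_{j,t,z}(V)=F(z-Vt,V)\,w_j(t\,|\,z-Vt,V),$$
$$\mathcal P_{j,t,z}=\{Q_{s_j+r_j}F_{j,t,z}<\lambda\varepsilon\,Q_{s_j}F_{j,t,z}\}.$$
These sets do not depend on $T$. If $F_{j,t,z}$ vanishes almost everywhere, the set is empty. Otherwise Lemma 6.4 applies to it with $h=Q_{s_j}F_{j,t,z}$, $r=r_j$ and $\zeta=\lambda\varepsilon$.

Given $(L,T)$ and $T'=t$, write $z=X+Vt$ and $\Delta=T-t$. Then $Z=z+V\Delta$ and $s_j\Delta^{\mathsf T}\Delta\preceq\xi I$. Draw a perturbed slope $W$ whose density relative to $N(V,s_jI)$ is
$$P_{I-s_j\Delta^{\mathsf T}\Delta}f_T(z+W\Delta)\,/\,Pf_T(Z).\tag{10}$$
This has total mass one, because slope noise of variance $s$ moves $V\Delta$ by noise of row covariance $s\Delta^{\mathsf T}\Delta$. For $t\in\square_j(T)$, the joint density of $(T,t,z,W)$ is
$$\frac1{KN^\kappa}\,Q_{s_j}F_{j,t,z}(W)\;P_{I-s_j\Delta^{\mathsf T}\Delta}f_T(z+W\Delta).$$

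Outside $\mathcal P_{j,t,z}$ we may bound $Q_{s_j}F_{j,t,z}$ by $Q_{s_j+r_j}F_{j,t,z}/(\lambda\varepsilon)$. Integrating over $W$ and returning to the variables $(X,V)$ gives
$$\Pr[\mathcal E_j,\ W\notin\mathcal P_{j,t,z}]\le\frac1{\lambda\varepsilon KN^\kappa}\sum_{T,t}\int F(L)\,w_j(t|L)\,P_{I+r_j\Delta^{\mathsf T}\Delta}f_T(X+VT)\,dX\,dV .$$
The sum is over $t\in\square_j(T)$ with $\|\Delta\|_\infty>b^{j-1}$. For these pairs,
$$Cd_1\le r_j\|\Delta\|_F^2\le Cd_1\kappa b^2\le b^4,$$
so $I+r_j\Delta^{\mathsf T}\Delta\in\mathcal C$. Also $\sum_{t\in\square_j(T)}w_j(t|L)\le1$. By (6),
$$\Pr[\mathcal E_j,\ W\notin\mathcal P_{j,t,z}]\le\frac{K^*}{\lambda\varepsilon K}\le\frac1\lambda.\tag{11}$$

**Step 3: removing the bias of $W$.** Call $V$ *marked at level $j$ for $(t,z)$* if
$$Q_{s_j}\mathbf 1_{\mathcal P_{j,t,z}}(V)\ge\sqrt\varepsilon .$$
Let $G$ be a standard Gaussian slope. Put $\Xi=\sqrt{s_j}\,G\Delta+G'$, where $G'$ is independent Gaussian noise with row covariance $I-s_j\Delta^{\mathsf T}\Delta$. Then $\Xi$ is standard, and its cross-covariance with $G$ has norm at most $\sqrt\xi$. If $V$ is unmarked, (10) and (2) give
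$$\Pr[W\in\mathcal P_{j,t,z}\mid L,T,T']=\frac{\mathbb E_{G,G'}\big[\mathbf 1_{\mathcal P_{j,t,z}}(V+\sqrt{s_j}G)\,f_T(Z+\Xi)\big]}{Pf_T(Z)}\le\varepsilon^{1/4}\,Pf_T(Z)^{-\xi}.$$
Here we used that $f_T$ is an indicator and that $1/(1+\xi)\ge1-\xi$.

By (7), $Pf_T(Z)\ge1/(\lambda u)$ except with probability $1/\lambda$. When this holds, the last bound is at most $1/\lambda$. Together with (11),
$$\Pr[\mathcal E_j]\le3/\lambda+\Pr[V\text{ is marked at level }j\text{ for }(T',X+VT')].$$
Let $M(t,z,V)$ count the levels at which $V$ is marked for $(t,z)$. Since $(L,T')$ has the law of $(L,T)$ at every level,
$$\sum_j\Pr[\mathcal E_j]\le3\Lambda/\lambda+\mathbb E\,M(T,Z,V).\tag{12}$$

**Step 4: few levels are marked.** Fix $(t,z)$ and levels $2\le j_1<\dots<j_J$ whose consecutive gaps are at least two. Consider an auxiliary experiment with $V\sim\gamma$ and $W_i=V+\sqrt{s_{j_i}}\,G_i$, where the $G_i$ are independent and standard.

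Given $W_1,\dots,W_{i-1}$, the matrix $W_i$ is an isotropic Gaussian. Its variance is at least the posterior variance of $V$, which is
$$\Big(1+\sum_{l<i}\frac1{s_{j_l}}\Big)^{-1}\ \ge\ \frac{\xi\,b^{4-2j_i}}{3\kappa}\ \ge\ mk\,r_{j_i}.$$
The last inequality holds for large $n$, since $b^2\ge c^2\lambda^4$ and $mC\le c^2\lambda^2$.

By Lemma 6.4, the probability that $W_i\in\mathcal P_{j_i,t,z}$ for all $i$ is at most $(2\lambda\varepsilon)^J$. Given a slope $V$ marked at all these levels, this event has probability at least $\varepsilon^{J/2}$. Such slopes therefore have $\gamma$-measure at most $(2\lambda\sqrt\varepsilon)^J$.

Any set of more than $2J$ levels contains $J$ levels of equal parity that are at least two. A union bound gives
$$\gamma\{V:M(t,z,V)>2J\}\le(2\Lambda\lambda\sqrt\varepsilon)^J .$$
As $2\Lambda\lambda\sqrt\varepsilon\le n^{-\beta/3}$, this is at most $1/(\lambda^2q)$ for some positive integer $J=O(\log(nq)/\lambda)$.

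Return to the law of a collision. Given $(T,Z)$, the slope has density at most $\gamma(V)/g_T(Z)$. By (7), $g_T(Z)\ge1/(\lambda q)$ except with probability $1/\lambda$. Hence $\Pr[M(T,Z,V)>2J]\le2/\lambda$, and $\mathbb E M\le2J+2\Lambda/\lambda$.

Substituting into (12) and (9), and then using (1),
$$H(T|L)=O\Big(\frac{\lambda}{\log\lambda}+\frac{\log(nq)\log(c\lambda)}{\lambda}\Big)=o(\lambda).\qquad∎$$

### 6.5. Completion of the proofs

By (8) and Lemma 6.3,
$$\log u\ge\kappa\log(1/R)+U-o(\lambda).$$
Since $U\ge0$, this proves Theorem 3.3.

In the setting of Theorem 3.2, it gives $y\ge0$ and $U\le(y+o(1))\lambda$. Lemma 6.2 then gives $\beta\le\Gamma_{\sqrt C}(x,y)$. Letting $\eta\to0$ proves necessity. ∎

For Remark 3.7, take $d_1=1$. Replace $S(T,Y)$ by the point $(\omega T,\nu Y)$, which has norm $o(1)$. Replace $L(X,V)$ by the flat $\{(v,\ \nu X+(\nu/\omega)Vv):v\in\mathbb R^k\}$. This flat has slope $o(1)$, so the Euclidean distance satisfies (5). The lower bounds used no other property of the distance. ∎

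## References

[1] A. Andoni, P. Indyk, R. Krauthgamer, and H. L. Nguyen. Approximate line nearest neighbor in high dimensions. *SODA*, 2009.

[2] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

[3] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.

[4] R. Basri, T. Hassner, and L. Zelnik-Manor. Approximate nearest subspace search. *TPAMI*, 33(2), 2011.

[5] Y. Chen, T. T. Georgiou, and M. Pavon. On the relation between optimal transport and Schrödinger bridges: A stochastic control viewpoint. *J. Optim. Theory Appl.*, 169, 2016.

[6] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. *SODA*, 2017.

[7] M. Göös, N. Harms, F. K. Richter, and A. Sofronova. No constant-cost protocol for point–line incidence. arXiv:2604.03805, 2026.

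[8] S. Har-Peled, P. Indyk, and R. Motwani. Approximate nearest neighbor: Towards removing the curse of dimensionality. *Theory of Computing*, 8, 2012.

[9] S. Mahabadi. Approximate nearest line search in high dimensions. *SODA*, 2015.

[10] W. Mulzer, H. L. Nguyen, P. Seiferth, and Y. Stein. Approximate $k$-flat nearest neighbor search. *STOC*, 2015.

[11] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.

[12] B. Neyshabur and N. Srebro. On symmetric and asymmetric LSHs for inner product search. *ICML*, 2015.

[13] R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). *ACM Trans. Comput. Theory*, 6(1), 2014.

[14] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*, 41, 1962.

[15] X. Wang, S. Atev, J. Wright, and G. Lerman. Fast subspace search via Grassmannian based hashing. *ICCV*, 2013.
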